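# Online Machine Minimization with Announced or Equal Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Makarychev, Panigrahi and Yaroslavtsev (2014) gave a 16-competitive algorithm for non-preemptive online machine minimization with arbitrary job lengths and a common deadline. We study how far its hypothesis and its constant can be improved.

Suppose first that deadlines come from a finite set $D$ announced in advance. For every $D$, we determine the optimal competitive ratio up to a universal constant: it is proportional to a clustering parameter of $D$ that we call its rank. The lower bound holds for randomized algorithms that know the optimum, and the upper bound is deterministic. In particular, the worst set of $k$ announced deadlines has ratio $\Theta(\log k)$.

For a common deadline, we reduce the asymptotic ratio from the best known $100/9$ to $3.2+\varepsilon$; the known lower bound is $e$. We show that $e$ is the exact asymptotic ratio if no job is longer than $1/12$ of its window, and also if the data are integral and preemption with migration is allowed. Finally, a deterministic non-preemptive algorithm that is told the optimum $m$ still needs $2m-1$ machines.

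## 1 Introduction

In *machine minimization* [4], job $j$ has a release time $r_j\ge0$, a deadline $d_j$ and a length $p_j>0$. It must run for $p_j$ time units inside its *window* $[r_j,d_j]$, and we want to use as few identical machines as possible. An online algorithm learns of job $j$ at time $r_j$. Unless we say otherwise, jobs cannot be preempted. We write $m$ for the offline optimum, $L_j=d_j-r_j$ for the window length, and $\ell_j=L_j-p_j$ for the laxity.

The general problem has no constant-competitive algorithm [11]. Devanur *et al.* [5] treated two restrictions. For unit jobs, the optimal deterministic ratio is $e$; this also follows from Bansal, Kimbrel and Pruhs [1]. For arbitrary lengths and a common deadline, they obtained ratio 16.

Our first question is how many deadlines the second result can tolerate. With $k$ deadlines that are unknown in advance, the deterministic ratio is $\Theta(k)$. The upper bound treats each deadline separately, and the lower bound is the construction of Saha [11], as noted in [5]. That adversary chooses each deadline after seeing the algorithm's decisions. We consider the case where a set $D$ of possible deadlines is announced at the outset, as when deliveries follow a timetable.

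Define the *rank* of a finite set $S\subset\mathbb R$ recursively. The empty set has rank 0, and every other set has rank at least 1. For $k\ge1$, the rank of $S$ is at least $k+1$ if $S$ has subsets $A,B$, both of rank at least $k$, with
$$\min B-\max A>\max\{\operatorname{diam}A,\operatorname{diam}B\}.\tag{1}$$

**Theorem 1.1.** *Let $D\subset(0,\infty)$ be a finite set of rank $h\ge1$, known to the algorithm, and consider jobs of arbitrary length with deadlines in $D$.*

1. *For every $m\ge1$, every randomized online algorithm uses at least $hm/4$ machines in expectation on some instance with optimum $m$, even if it is told $m$.*
2. *A deterministic online algorithm uses $O(hm)$ machines without knowing $m$. The hidden constant does not depend on $D$.*

Thus a family of deadline sets admits a constant ratio exactly when its ranks are bounded. The two sets in (1) are disjoint, so $k$ points have rank at most $1+\log_2k$. The set $\{1,\dots,k\}$ has rank $\Theta(\log k)$, since it contains a discrete Cantor set of that depth. Announcing $k$ deadlines therefore reduces the worst-case ratio from $\Theta(k)$ to $\Theta(\log k)$. In contrast, $\{2,4,\dots,2^k\}$ has rank at most 2, because (1) forces $B$ to be a single point. Its ratio is bounded independently of $k$.

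Our second question concerns the constant for a single deadline. The best bound we know of is $100/9$, due to Chen, Megow and Schewior [2], who also obtained $21/4$ when $m$ is known. The best lower bound is the bound $e$ for unit jobs.

**Theorem 1.2.** *Suppose that all deadlines are equal. For every $\varepsilon>0$, a deterministic online algorithm uses at most $(16/5+\varepsilon)m+O_\varepsilon(1)$ machines. A second deterministic online algorithm uses at most $6.3m+2$ machines. Neither needs to know $m$.*

The first bound is within 18% of the lower bound, but has a large additive term. The second is below $100m/9$ for every $m$. To prove both, we give each job a time-dependent price such that the prices sum to at most a constant times $m$. We then charge the running jobs to these prices.

We do not determine the exact asymptotic constant, which lies between $e$ and $16/5$. The next theorem shows that any lower bound above $e$ must use long jobs, and, for integral data, must exploit the lack of preemption.

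**Theorem 1.3.** *Suppose that all deadlines are equal.*

1. *If $p_j\le L_j/12$ for every job, a deterministic online algorithm uses at most $\lceil em\rceil$ machines.*
2. *If all data are integers, and both the algorithm and the optimum may preempt and migrate jobs at arbitrary times, the same bound holds for arbitrary lengths.*

*In both settings, no deterministic algorithm has asymptotic ratio below $e$.*

For the preemptive setting, the previous upper bound was $4m$ [2]. Our last result limits what knowledge of $m$ can achieve. No nontrivial lower bound for this case is listed in [2].

**Theorem 1.4.** *For every $m\ge1$, every deterministic non-preemptive online algorithm uses at least $2m-1$ machines on some instance with equal deadlines and optimum $m$, even if it is told $m$.*

**Related Work.** Unit jobs were studied by Shi and Ye [12] and Kao *et al.* [7] before their ratio was settled in [1, 5]. For arbitrary jobs, the ratio is logarithmic in $p_{\max}/p_{\min}$ [9, 11]. This covers $D=\{1,\dots,k\}$ when lengths are integers, whereas Theorem 1.1 puts no restriction on lengths. For preemptive scheduling with arbitrary deadlines, see [3, 6].

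We use several earlier ideas. Our adversary nests jobs as Saha's does, but must find room for them among prescribed deadlines. The rank is a metric relative of the Strahler number of a tree, and moving away from the side of larger rank follows Littlestone's learning algorithm [8]. Separating long from short jobs appears in [2, 5]. Our prices extend the fractional schedule of [1, 5], which processes a job at a rate inversely proportional to the time left.

## 2 Algorithm for Announced Deadlines

This section proves part 2 of Theorem 1.1. A job can be placed on any idle machine when it starts. Hence, here and below, it suffices to bound the number of running jobs at all but finitely many times.

For a job $j$, let $U_j=D\cap[r_j-L_j,d_j+L_j]$, and let $k_j\ge1$ be its rank. Among the subsets of $U_j$ of rank $k_j$, choose one of least diameter, call it $A_j$, and pick a point in it. The *pivot* $c_j$ is the point of $[r_j,d_j]$ nearest to the picked point.

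**Algorithm.** Call $j$ *long* if $p_j>L_j/24$, and *short* otherwise. Suppose that $c_j$ lies in the right half of the window; the other case is the mirror image.

- A long job starts at $r_j$. (In the mirror case it ends at $d_j$.)
- A short job is assigned to a dyadic interval $Q$ in the first third of its window, with $L_j/12<|Q|\le L_j/6$. The jobs assigned to $Q$ are packed by next fit into copies of $Q$. Each copy runs its jobs consecutively during $Q$.

A short job has length below $|Q|/2$, so every copy of $Q$ but the last is more than half full.

**Analysis.** For a time $t$ and $1\le k\le h$, let $\delta_k(t)$ be the least $\delta\ge0$ for which $D\cap[t-\delta,t+\delta]$ has rank at least $k$.

**Lemma 2.1.** *For every $t\in[r_j,d_j]$, we have $|t-c_j|/5\le\delta_{k_j}(t)\le2L_j$.*

*Proof.* Write $\delta=\delta_{k_j}(t)$. The upper bound holds because $U_j\subseteq[t-2L_j,t+2L_j]$. The lower bound is immediate if $\delta\ge L_j$.

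Otherwise $A=D\cap[t-\delta,t+\delta]$ is a subset of $U_j$ of rank $k_j$, so $\operatorname{diam}A_j\le\operatorname{diam}A\le2\delta$. A gap of more than $2\delta$ between $A$ and $A_j$ would give $U_j$ rank $k_j+1$. Hence $A_j\subseteq[t-5\delta,t+5\delta]$. Moving the picked point into the window does not increase its distance from $t$. ∎

Fix $t\notin D$ and $k\le h$, and let $\delta=\delta_k(t)>0$. We count the jobs with $k_j=k$ that run at time $t$.

Let $j$ be such a job, and suppose it is long. By symmetry, assume that it starts at $r_j$, and put $u=t-r_j<p_j$. In an optimal schedule, $j$ occupies an interval $I_j$ that ends after $t$ and starts by $r_j+L_j-p_j$. The distance from $t$ to $I_j$ is therefore at most
$$(L_j-p_j-u)^+\le(L_j-2u)^+\le2|c_j-t|\le10\delta .$$
Also $p_j>L_j/24\ge\delta/48$. So at least $\delta/48$ of $I_j$ lies in $[t-11\delta,t+11\delta]$, and there are at most $22\cdot48\,m$ such jobs.

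Now suppose that $j$ is short and assigned to $Q\ni t$. Then $|t-c_j|\ge L_j/6$, and Lemma 2.1 gives $\delta/2\le L_j\le30\delta$. Thus $\delta/24<|Q|\le5\delta$, which leaves at most seven choices for $Q$. All windows of jobs assigned to $Q$ lie in one interval of length $23|Q|$. These jobs have total length at most $23|Q|m$, so $Q$ has at most $46m+1$ copies.

Summing over $k$, at most $(22\cdot48+7\cdot47)\,hm$ jobs run at time $t$. This proves part 2.

## 3 Lower Bound for Announced Deadlines

We turn to part 1 of Theorem 1.1. It is trivial for $h\le2$, so let $h\ge3$. For a set $S$ with at least two points, put
$$W(S)=[\min S-\operatorname{diam}S,\ \max S].$$
Let $k=\lfloor(h-1)/2\rfloor$. Apply (1) to $D$, with subsets of rank at least $h-1$, and let $S_k$ be the right-hand subset. Then $S_k$ has rank at least $2k$, and $W(S_k)\subset(0,\infty)$.

**Adversary.** For $i=k,k-1,\dots,2$, we are given $S_i\subseteq D$ of rank at least $2i$. Choose $A,B\subseteq S_i$ of rank at least $2i-1$ that satisfy (1). In the same way, choose $A_1,A_2\subseteq A$ of rank at least $2i-2$, with $A_1$ on the left. Write
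$$W(A_1)=[a,a'],\qquad W(A_2)=[b,b'],\qquad d=\min B .$$
Release $m$ jobs with deadline $d$, length $p=d-a'$ and release time $r=b-p$. Then toss a fair coin to decide whether $S_{i-1}$ is $A_1$ or $A_2$.

Finally, release $m$ jobs with window $W(S_1)$ and no laxity. The resulting distribution does not depend on the algorithm.

**Lemma 3.1.** *In step $i$, we have $r<a<a'<b<b'<d$ and $[r,d]\subseteq W(S_i)$. A job of this step that starts before $a$ runs throughout $W(A_1)$. One that starts at or after $a$ runs throughout $W(A_2)$.*

*Proof.* Condition (1) gives $a'<b$, and also
$$d-b'>\operatorname{diam}A>2\operatorname{diam}A_1=a'-a .$$
Since $r=a'-(d-b)$, it follows that $r<a$. Moreover $a'\in S_i$ and $d-b\le\operatorname{diam}S_i$, so $r\in W(S_i)$.

A feasible start time $s$ lies in $[r,a']$. The job always ends at or after $r+p=b>a'$, which settles the case $s<a$. If $s\ge a$, the job starts before $b$ and ends at or after $a+d-a'>b'$. ∎

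The optimum is $m$ for every outcome of the coins. Run the jobs of step $i$ during $[a',d]$ if $S_{i-1}=A_1$, and during $[r,b]$ otherwise. This interval lies in $W(S_i)$ and misses the interior of $W(S_{i-1})$, which contains the interiors of all later windows.

Now fix an online algorithm, and condition on its random bits and on the coins before step $i$. All jobs of later steps are released at time $a$ or later. So whether a job of step $i$ starts before $a$ is independent of the coin of step $i$. By Lemma 3.1, the job runs throughout $W(S_{i-1})\supseteq W(S_1)$ with probability at least $1/2$.

The expected number of jobs running at the midpoint of $W(S_1)$ is thus at least
$$m+\frac{(k-1)m}2=\frac{\lceil h/2\rceil\, m}2\ge\frac{hm}4 .$$
Some outcome of the coins attains this bound, which completes the proof of Theorem 1.1.

## 4 Online Machine Minimization with Equal Deadlines

This section proves Theorem 1.2. Let $d$ be the common deadline, and call $x=d-t$ the *position* of time $t$. Positions decrease as time passes. Job $j$ is released at position $L_j$. If it starts at position $s\in[p_j,L_j]$, it *covers* the positions in $(s-p_j,s)$.

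Given a nonincreasing integrable function $G\ge0$ on $(0,\infty)$, define the *price* of job $j$ at position $x>0$ by
$$\pi_j(x)=\int_{\ell_j/x}^{L_j/x}G(z)\,dz .$$

**Lemma 4.1.** *For every $x>0$, we have $\sum_j\pi_j(x)\le m\int_0^\infty G$. This also holds if $m$ is the preemptive optimum.*

*Proof.* An optimal schedule processes $j$ on a set $E_j\subseteq[0,L_j]$ of positions, of measure $p_j$. Since $G$ is nonincreasing, $\pi_j(x)\le\frac1x\int_{E_j}G(y/x)\,dy$. Almost every position lies in at most $m$ of the sets $E_j$. ∎

For the bound $16/5$, we take
$$G(z)=\begin{cases}10/7,&0<z\le2,\\ 12/(7z^2),&2<z\le10/3,\\ 0,&z>10/3,\end{cases}\qquad\text{so that}\qquad\int_0^\infty G=\frac{16}5 .$$
The key property is that any set of positions that a job cannot avoid has total price at least 1.

**Lemma 4.2.** *Consider a job with length $p$, window length $L$ and laxity $\ell>0$. If a finite set $X\subset(0,L]$ meets $(s-p,s]$ for every $s\in[p,L]$, then $\sum_{x\in X}\pi(x)\ge1$.*

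*Proof.* Scale so that $p=1$.

*Reduction to equally spaced points.* The function $zG(z)$ first increases and then is nonincreasing. In the variable $\ln z$, the price is the integral of this function over a sliding interval of fixed length. So for some $x^*\in(0,L]$, the price is nondecreasing on $(0,x^*]$ and nonincreasing on $[x^*,L]$.

The largest point of $X$ exceeds $\ell$, the smallest is at most 1, and consecutive points differ by at most 1. Let $w$ be the largest point of $X$ not exceeding $x^*$, or the smallest point of $X$ if there is none. Let $i\ge1$.

- If $w+i\le L$, the $i$th point of $X$ above $w$ exists and lies in $[x^*,w+i]$.
- If $w-i>0$, the $i$th point of $X$ below $w$ exists and lies in $[w-i,x^*]$.

Replacing $X$ by $(w+\mathbb Z)\cap(0,L]$ therefore does not increase the sum. Let $u>\ell$ be the largest point of this new set. Replacing $\ell$ by $u$ in the price does not increase any term. So it suffices to show that, for every $u>0$,
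$$S(u):=\sum_{0\le i<u}\ \int_{u/(u-i)}^{(u+1)/(u-i)}G(z)\,dz\ \ge\ 1 .$$

*The range $u\ge7$.* First replace $G$ by the indicator of $(0,\beta]$, where $\beta\ge2$. Put $y_i=\max\{u-i,\,u/\beta\}$. The $i$th term of the sum is then
$$\frac{\min\{1,(\beta(u-i)-u)^+\}}{u-i}\ \ge\ \frac{y_i-y_{i+1}}{y_i}\ \ge\ \ln\frac{y_i}{y_{i+1}}-\frac12\Big(\frac1{y_{i+1}}-\frac1{y_i}\Big).$$
The last step uses the trapezoid bound for $\int dy/y$ and $y_i-y_{i+1}\le1$. The right side telescopes to $\ln\beta-(\beta-1)/(2u)$. Our $G$ is a nonnegative mixture of such indicators, so
$$S(u)\ge\int_1^\infty G(z)\Big(\frac1z-\frac1{2u}\Big)dz=\frac{10}7\ln2+\frac{24}{175}-\frac{31}{35u}.$$
The first two terms sum to more than $1.1273$, and $31/(35u)<0.1266$. Hence $S(u)>1$.

*The range $u\le7$.* Substituting $y=1-1/z$ on $(2,10/3]$ gives $7S(u)=10P(u)+12R(u)$, where
$$P(u)=\sum_{0\le i<u}\frac{\min\{1,(u-2i)^+\}}{u-i},\qquad R(u)=\sum_{0\le i<u}\Big|\Big[\frac iu,\frac{i+1}{u+1}\Big]\cap\Big[\frac12,\frac7{10}\Big]\Big| .$$
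In each case below we keep at most one term of $R$. Let
$$q_n=10\sum_{k=n+1}^{2n}\frac1k+\frac6{2n+1}.$$
Then $q_1=7$, $q_2=211/30$ and $q_3=295/42$, all of which are at least 7.

- If $u\le10/7$ or $3\le u\le10/3$, then $P(u)\ge7/10$.

- If $10/7\le u\le2$, the term $i=1$ of $R$ gives
$$7S(u)\ge\min\Big\{\frac{42}5,\frac{24}{u+1}\Big\}-\frac2u\ge7 .$$
For the second alternative, the last inequality is equivalent to $(7u-1)(u-2)\le0$.

- Let $u=2n+v$, with $n\in\{1,2,3\}$ and $0\le v\le1$. The term $i=n$ of $R$ equals $\frac{n+1}{u+1}-\frac12$, so
$$7S(u)\ge q_n+\frac v{n+v}\Big(10-\sum_{k=n+1}^{2n}\frac{10(n+v)}{k(k+v)}-\frac{12(n+1)(n+v)}{(2n+1)(2n+1+v)}\Big).$$
The bracket is smallest at $v=1$, where it equals $10-\frac{16n+6}{2n+1}>0$.

- Let $u\in[10/3,4]$ and $n=2$, or let $u\in[5,6]$ and $n=3$. The term $i=n$ of $R$ gives
$$7S(u)\ge\sum_{i<n}\frac{10}{u-i}+12\Big(\frac{n+1}{u+1}-\frac nu\Big).$$
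The derivative of the right side is at most $2n/u^2-12(n+1)/(u+1)^2<0$. Its value at the endpoint $u=2n$ is $q_n$.

These cases cover $(0,7]$. ∎

**Lemma 4.3.** *For a job with $\ell>0$ and an integer $N\ge1$, there are starts $s_1,\dots,s_N\in[p,L]$ such that each position $x$ is covered by at most $\lceil N\pi(x)\rceil$ of them.*

*Proof.* Let $F(x)$ be the infimum of $\sum_{y\in X}\pi(y)$ over finite sets $X\subset(0,L]$ that meet $(s-p,s]$ for all $s\in[\max\{x,p\},L]$. Then $F$ is nonincreasing and vanishes beyond $L$, and $F(p)\ge1$ by Lemma 4.2. Adding the point $x$ to a set that is valid for $x+p$ shows that $F(x)\le F(x+p)+\pi(x)$ for $0<x\le L$.

Put $s_k=\sup\{x:F(x)\ge k/N\}$, which lies in $[p,L]$. If $s_k$ covers $x$, then $F(x+p)<k/N\le F(x)$. At most $\lceil N\pi(x)\rceil$ integers $k$ satisfy this. ∎

To use these starts deterministically, we round jobs into a few types. Fix $0<\varepsilon\le1/100$, and let $N=\lceil\varepsilon^{-3}\rceil$.

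**Algorithm.** A job with $p_j\ge0.7L_j$ starts on release. Every other job goes into a *container*, which is a virtual job with window length $L'$ and length $p'$. Here $L'$ is $L_j$ rounded down to a power of $1+\varepsilon$.

- If $p_j>\varepsilon^2L'$, the job has its own container, and $p'$ is $p_j$ rounded up to a power of $1+\varepsilon$.
- Otherwise, it is packed by next fit into shared containers with this $L'$ and with $p'=\varepsilon L'$.

The *type* of a container consists of $L'$, $p'$ and whether it is shared. Containers of one type take the starts $s_1,\dots,s_N$ of Lemma 4.3 in cyclic order. A container runs its jobs consecutively. All of them are released by position $L'$, so the schedule is online and feasible.

**Analysis.** Every container has laxity $\ell'=L'-p'\ge L'/4$. Call a container *full* unless it is the last shared container of its type. The jobs in a full container have total length at least $(1-\varepsilon)p'$.

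Let $\tilde\pi_j$ be the price defined by the function $G((1-7\varepsilon)z)$, which is at least $G(z)$. Every job $j$ in a container satisfies
$$L'\ge(1-7\varepsilon)L_j\qquad\text{and}\qquad \ell'\ge\ell_j-2\varepsilon L_j\ge(1-7\varepsilon)\ell_j,$$
where we used $\ell_j>0.3L_j$. Hence the average of $G(y/x)$ over $y\in[\ell',L']$ is at most the average of $G((1-7\varepsilon)y/x)$ over $y\in[\ell_j,L_j]$. For a full container $C$, it follows that
$$\pi_C(x)\le\frac1{1-\varepsilon}\sum_{j\in C}\tilde\pi_j(x).\tag{2}$$

Fix a position $x$. If a job started on release covers $x$, then
$$\tilde\pi_j(x)\ge\tfrac{10}7\min\{2-\ell_j/x,\ p_j/x\}\ge1 .$$

A container can cover $x$ only if $x<L'$ and $\pi_C(x)>0$, which forces $x<L'<14x$. There are $O(\varepsilon^{-2}\log\frac1\varepsilon)$ types in this range. If such a type has $n$ containers, Lemma 4.3 shows that at most $n\pi_C(x)+n/N+N$ of them cover $x$.

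Each full container in this range holds at least $\varepsilon^2x$ work, from jobs with $L_j<15x$. So there are at most $15m/\varepsilon^2$ of them, and they contribute at most $15\varepsilon m$ to the terms $n/N$. Each type has at most one container that is not full, and its price is at most $16/5$.

By (2) and Lemma 4.1, the number of jobs covering $x$ is at most
$$\frac{16\,m}{5(1-\varepsilon)(1-7\varepsilon)}+15\varepsilon m+O\big(\varepsilon^{-5}\log\tfrac1\varepsilon\big).$$
Rescaling $\varepsilon$ gives the first bound of Theorem 1.2. We now prove the second.

**Algorithm.** A job with $p_j\ge L_j/3$ starts on release. The other jobs form *blocks*, each of which runs without interruption on one machine. A new job $j$ is appended to the most recent block if that block is still running and $j$ would end at a position of at least $L_j/3$. Otherwise $j$ opens a new block, which starts at once. In both cases, $j$ ends at a position of at least $L_j/3$.

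**Analysis.** Use prices for the function $G$ that equals $3\min\{1,1/z\}$ on $(0,3]$ and vanishes elsewhere. Its integral is $3(1+\ln3)<6.3$. Fix a position $x$.

Suppose that a job with $p_j\ge L_j/3$ covers $x$, and let $u=L_j/x>1$. Its range of integration contains $[2u/3,u]$ if $u\le3/2$, and contains $[1,3/2]$ otherwise. In both cases its price is at least 1.

Set aside the last block opened at a position of at least $3x$, and the last block opened at a position above $x$. Consider any other block that covers $x$. It contains a job with $L_j<3x$, so it was opened at a position $ux$ with $1<u<3$. The next block was opened by a job $k$ with $x<L_k\le ux$, while this block was still running. So this block ends below position $p_k+L_k/3<2ux/3$. It thus holds more than $ux/3$ work, all from jobs with $L_j\le ux$. Since $G\ge3/u$ on $(0,u]$, these jobs have total price at least 1.

By Lemma 4.1, at most $6.3m+2$ jobs cover $x$. This completes the proof of Theorem 1.2.

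## 5 Further Bounds for Equal Deadlines

We keep the notation of Section 4.

*Proof of Theorem 1.3.* The lower bound is that of [5, Section 3], which uses unit jobs with a common deadline. That proof only compares the released work with the machine time available when the number of machines is at most $(e-\varepsilon)$ times the current optimum. It tolerates an additive constant. It is unaffected by allowing preemption, or by cutting each job into 12 equal jobs.

*Part 1.* Let $m(x)$ be the optimum for the jobs with $L_j\ge x$. At position $x$, the algorithm has $\lceil e\,m(x)\rceil$ machines. Whenever one is idle, it starts the waiting job that was released first. This is the rule of [5], applied to jobs of unequal length. We claim that every job $j$ starts at a position of at least $L_j/e$, which implies feasibility.

Let $j$ be the first job in release order that violates the claim, and put $x_0=L_j/e$. Let $s\ge L_j$ be maximal such that some job is waiting at all but finitely many positions of $(x_0,s)$. All machines are busy on this interval.

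Consider a job $i$ with $L_i>s$. It starts at a position $\sigma\ge\max\{s,L_i/e\}$, so $p_i\le e\sigma/12$. Its unfinished work at position $s$ is therefore at most $es/12$. At most $\lceil e\,m(s)\rceil\le3m(s)$ such jobs are unfinished.

Let $V$ be the set of jobs $i$ with $L_i\le s$ that come no later than $j$ in release order, and let $p(V)$ be their total length. The work done on $(x_0,s)$ is at most
$$p(V)+\tfrac e4\,s\,m(s).\tag{3}$$

For $x\in(x_0,s)$, let $v(x)$ be the total length of the jobs $i\in V$ with $x\le L_i\le ex$. Then $v(x)\le\min\{ex,s\}\,m(x)$, and hence
$$e\,m(x)\ge\frac{v(x)}x+\Big(e-\frac sx\Big)^+m(s).$$
Each $i\in V$ contributes to $v$ on all of $(L_i/e,L_i)\subseteq(x_0,s)$. Integrating shows that the work done on $(x_0,s)$ is at least $p(V)+(e-2)\,s\,m(s)$. Since $e-2>e/4$, this contradicts (3).

*Part 2.* Let $G$ be the indicator of $(0,e]$, so that $\pi_j(x)=(\min\{ex,L_j\}-\ell_j)^+/x$. Offer job $j$ the processing rate $\min\{1,\pi_j(x)\}$ at every position $x\le L_j$. By Lemma 4.1, the rates sum to at most $em$.

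To see that each job finishes, scale so that $L_j=1$, and write $p,\ell,\pi$ for its parameters. If $p\le1/e$, then $\pi\le1$ throughout, and the job is offered $\int_\ell^1\ln(e/z)\,dz\ge p$ units. If $p>1/e$, then $\pi\ge1$ on $[\ell/(e-1),\,p]$ and $\pi\le1$ elsewhere. The job is then offered
$$p+p\ln\frac1p-(1-p)\ln\frac e{e-1}$$
units. The excess over $p$ is concave in $p$, positive at $p=1/e$ and zero at $p=1$. So it is nonnegative.

In each unit time slot, every job is thus assigned at most one unit of work, and the total is at most $em$. These amounts are known when the slot begins. McNaughton's wrap-around rule [10] schedules them on $\lceil em\rceil$ machines. ∎

*Proof of Theorem 1.4.* Let $m\ge2$, and suppose that an algorithm uses at most $2m-2$ machines on all instances with optimum $m$. Take the deadline $d=2m^2$, and release $m$ unit jobs at each time $0,1,\dots,d-1$. This instance has optimum $m$.

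If at most $m-1$ jobs were running at almost every time before $d-m$, the algorithm would complete at most $(m-1)d+(2m-2)m<md$ work. Hence there is a non-integer time $t<d-m$ at which at least $m$ jobs have started and not finished.

Change the instance from time $t$ on: release no further unit jobs, and release $m-1$ jobs of length $d-t$ at time $t$. They must start at once, so the algorithm uses at least $2m-1$ machines.

The new instance still has optimum $m$. Run the unit jobs released before time $\lfloor t\rfloor$ on release. Run the last $m$ unit jobs consecutively on one machine, and give the other $m-1$ machines to the long jobs. Fewer machines do not suffice, because the last unit jobs cannot finish by time $t$. This is a contradiction. ∎
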